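# Odd shortages and "almost-stable" matchings in the Hospitals / Residents problem with Couples

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of the Hospitals / Residents problem with Couples (HRC) may have no stable matching, and MIN BP HRC asks for a matching with as few blocking pairs as possible. Manlove, McBride and Trimble found that this minimum never exceeded 2 in 28,000 random instances, and asked whether such behaviour persists in larger ones. We show that it fails in uniformly random instances with long preference lists when the shortage of posts is odd, positive and at most the number of couples.

Suppose that there are $n$ hospitals of bounded capacity. If the number of couples, the odd shortage and the list lengths are all linear in $n$, then every matching has $\Omega(\sqrt n/\log n)$ blocking pairs, with probability arbitrarily close to 1. With one couple listing $n^a$ pairs ($0<a<1$), complete lists for single residents and one post too few, the minimum is $n^{\min\{a/3,\,1/2-a/4\}+o(1)}$ with high probability. With two couples and lists of linear length, it is with high probability $n^{1/4+o(1)}$ if one post is missing, but $O(\log^2 n)$ if none or two are missing. We also show that in the worst case one couple can force $\Theta(n_1)$ blocking pairs among $n_1$ residents, and that MIN BP HRC with one couple is not approximable within $n_1^{1-\varepsilon}$ unless P=NP.

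## 1 Introduction

**The Hospitals / Residents problem with Couples.** An instance $I$ of HRC has $n_1$ residents and $n$ hospitals. Hospital $h$ has $b_h\ge1$ *posts* (its *capacity*) and ranks its applicants strictly. Each resident is either *single* or belongs to one *couple*. A single resident ranks some of the hospitals, and a couple ranks some ordered pairs of hospitals. A *matching* gives each single resident and each couple at most one entry of their list, without exceeding any capacity. In particular, the members of a couple are both assigned or both unassigned.

Given a matching, we say that $h$ *would accept* an applicant $r$ if $h$ has a vacant post or prefers $r$ to one of its assignees.

**Definition 1 ([15]).** Suppose that no hospital occurs twice in the list of any one couple. A *blocking pair* of a matching $M$ is one of the following.

1. A single resident $r$ and a hospital $h$ on his list, where $r$ is unassigned or prefers $h$ to his assignment, and $h$ would accept $r$.
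2. A couple $(r,r')$ and a pair $(h,h')$ on its list, where the couple is unassigned or prefers $(h,h')$ to its assignment, $h$ would accept $r$, and $h'$ would accept $r'$.

A matching with no blocking pair is *stable*.

All instances constructed below satisfy the assumption in Definition 1. The further cases needed for general lists are given by McDermid and Manlove [15].

**Most-stable matchings.** Without couples a stable matching always exists [8], but with couples it need not [19]. Let $bp(M)$ be the set of blocking pairs of $M$, and let $\beta(I)=\min_M|bp(M)|$. A matching attaining this minimum is *most-stable*, and MIN BP HRC is the problem of finding one.

Biró et al. [4] proved that MIN BP HRC is not approximable within $n_1^{1-\varepsilon}$ unless P=NP. Manlove, McBride and Trimble [14] stated the same bound for couples that list one pair each. Csáji et al. [6] identified an error in that proof and established a stronger bound, in terms of the total length of the hospitals' lists. All these reductions use an unbounded number of couples.

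The main empirical finding of [14] is that $\beta(I)\le2$ in each of 28,000 random instances with up to 150 residents. The authors left open whether this carries over to larger instances. They related it to the theorem of Nguyen and Vohra [16] that small changes to the capacities restore stability. Wu et al. [20] have since shown that a change of at most one post per hospital, and at most one in total, is enough.

**Contribution of this work.** We study one obstruction to stability. Suppose that the single residents leave an odd number of posts for the couples. Since couples take posts two at a time, every matching has a vacant post or an unassigned single resident. We show that both alternatives can be expensive.

Section 2 treats the worst case. One couple can force $\Theta(n_1)$ blocking pairs, and one couple is enough for $n_1^{1-\varepsilon}$-inapproximability.

Section 3 contains our main result. It is a lower bound on $\beta(I)$ for uniformly random instances with bounded capacities, any number $c$ of couples, and an odd shortage of between 1 and $c$ posts. For lists of linear length the bound can be as large as $\Omega(\sqrt n/\log n)$.

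Section 4 gives upper bounds when the lists have polynomial length and the couples are not too numerous. In that range the lower bound is tight up to logarithmic factors, and an even shortage costs only $O(c\log^2n)$ blocking pairs.

**Related work.** Random instances have stable matchings with high probability if lists are short and there are $o(\sqrt n)$ couples [13], or if there is a linear surplus of posts and there are $n^{1-\varepsilon}$ couples [1]. Ashlagi et al. [1] also show that, with linearly many couples, stability can fail with constant probability. We know of no earlier lower bound on $\beta(I)$ for uniformly random instances that grows with $n$.

The obstruction itself is not new. Ashlagi et al. [1, Proposition 1] take $n$ posts, $n-1$ single residents and one couple, and let every hospital rank one member of the couple first and the other last. They observe that no stable matching exists. Wu et al. [20, Counterexample 4.1] use a similar instance. These examples have specially chosen rankings, and their conclusion is $\beta(I)\ge1$.

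For random instances we exploit the strong effect of a small imbalance, discovered by Ashlagi, Kanoria and Leshno [3]. We also exploit the inverse relation between the ranks obtained by the two sides, due to Pittel [18] and studied for approximately stable matchings in [2]. Those papers do not involve couples. Our lower bound develops the integral method of Knuth [11] and Pittel [17], and our upper bound uses a prolonged proposal sequence as in Knuth et al. [12]. The long paths in our reduction follow an idea of Biró, Manlove and Mittal [5]. Cseh and Manlove [7] used that idea to prove NP-hardness of minimising blocking pairs subject to one forced pair.

## 2 Complexity results for MIN BP HRC with one couple

The proofs for this section are in Appendix A.

**Theorem 2.** *In any instance with one couple, a matching with fewer than $2n_1$ blocking pairs can be found in polynomial time. For every $k\ge1$ there is an instance $G_k$ with one couple, unit capacities and $n_1=8k+1$ such that $\beta(G_k)\ge k$.*

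Two copies of this construction, combined with a reduction from graph 3-colourability, give the following.

**Theorem 3.** *Let $\varepsilon>0$. Unless P=NP, MIN BP HRC is not approximable within $n_1^{1-\varepsilon}$, even if there is exactly one couple and every hospital has capacity 1.*

The instances in the reduction have either at most $n_1^{\varepsilon}$ or at least $n_1^{1-\varepsilon}$ blocking pairs at the optimum. By Theorem 2, no gap with an exponent above 1 is possible between positive optimal values.

## 3 A lower bound for random instances

**The model.** There are $n$ hospitals with capacities $1\le b_h\le B$, where $B$ is a constant. There are $s$ single residents and $c\ge1$ couples. The list lengths $L$ and $\ell$ satisfy $1\le\ell\le L\le n$ and $2\ell\le n$. The following choices are independent.

- Each single resident lists a uniformly random sequence of $L$ distinct hospitals.
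- Each couple takes a uniformly random sequence of $2\ell$ distinct hospitals and reads it as a list of $\ell$ pairs.
- Each hospital gives each resident a *score*, uniform in $[0,1]$, and prefers applicants with lower scores.

Let $P=\sum_hb_h$. The *shortage* is $d=s+2c-P$. All parameters other than $B$ may depend on $n$. "With high probability" (whp) means with probability tending to 1 as $n\to\infty$. For $1\le d\le c$ define
$$\varphi=\min\left\{(d\ell)^{1/3},\ \Big(\frac{\ell}{\ln(ec/d)}\Big)^{1/2},\ \frac{(cL)^{1/2}}{\ell^{1/4}}\right\}.$$

**Theorem 4.** *For every $B$ and $\eta>0$ there are $\gamma,K>0$ such that the following holds for all large $n$. If $d$ is odd and $1\le d\le c$, then with probability at least $1-\eta$,*
$$\beta(I)\ \ge\ \frac{\gamma\varphi}{\ln n}-K .$$

The proof is in Appendix B. Here we give only an informal explanation of $\varphi$.

Suppose that the worst assignee of a typical hospital has score about $1/\lambda$. Then a typical single resident obtains about his $\lambda$th choice. A vacant post is therefore in about $\lambda$ blocking pairs, an unassigned single resident in about $L/\lambda$, and an unassigned couple in about $\ell/\lambda^2$. Most assigned couples have a member with score $\Omega(\ell^{-1/2})$, whose hospital is in $\Omega(\lambda/\sqrt\ell)$ blocking pairs.

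So leaving a post vacant costs about $\lambda+d\ell/\lambda^2$, and leaving a single resident unassigned costs about $L/\lambda+c\lambda/\sqrt\ell$. Minimising over $\lambda$ gives the first and third terms of $\varphi$. The second term reflects the freedom to choose which couples are left out.

If $c$ and $d$ are linear in $n$ then $\varphi=\Theta(\sqrt\ell)$, and we obtain the following.

**Corollary 5.** *Suppose that $d$ is odd, $d\le c$ and $d=\Omega(n)$. For each fixed $\eta>0$, with probability at least $1-\eta$ we have $\beta(I)\ge\Omega(\sqrt\ell/\ln n)-O(1)$. In particular, if $\ell/\ln^2n\to\infty$ then $\beta(I)$ exceeds any given constant whp.*

## 4 Upper bounds for random instances

The next theorem, proved in Appendix C, concerns the same model.

**Theorem 6.** *Fix $B$ and $\varepsilon>0$. Suppose that $\ell\ge n^\varepsilon$ and $0\le d\le c\le\sqrt\ell$. Then whp*
$$\beta(I)\le\begin{cases}c\ln^2n&\text{if $d$ is even,}\\ (\varphi+c)\ln^2n&\text{if $d$ is odd.}\end{cases}$$

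When $1\le d\le c\le\sqrt\ell$ we have $d^2\ln^3(ec/d)=O(c^2)=O(\ell)$. Hence the second term of $\varphi$ can be dropped:
$$\varphi=\Theta\big(\min\{(d\ell)^{1/3},\,(cL)^{1/2}\ell^{-1/4}\}\big).\tag{1}$$
If $1\le d\le c$ and $c^3\le d\ell$, then $c\le\sqrt\ell$, and (1) gives $c=O(\varphi)$ and $\varphi=\Omega(\ell^{1/4})$. Theorems 4 and 6 then match.

**Corollary 7.** *Suppose that $\ell\ge n^\varepsilon$, that $d$ is odd, that $1\le d\le c$ and that $c^3\le d\ell$. Then whp $\varphi/\ln^2n\le\beta(I)\le O(\varphi\ln^2n)$.*

**Discussion.** The table shows some cases of Theorem 6 and Corollary 7.

| Couples $c$ | Shortage $d$ | $L$ | $\ell$ | $\beta(I)$, whp |
|---|---|---|---|---|
| 1 | 1 | $n$ | $\lfloor n^a\rfloor$, $0<a\le6/7$ | $n^{a/3+o(1)}$ |
| 1 | 1 | $n$ | $\lfloor n^a\rfloor$, $6/7\le a<1$ | $n^{1/2-a/4+o(1)}$ |
| 2 | 0 | $\Theta(n)$ | $\Theta(n)$ | $O(\ln^2n)$ |
| 2 | 1 | $\Theta(n)$ | $\Theta(n)$ | $n^{1/4+o(1)}$ |
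| 2 | 2 | $\Theta(n)$ | $\Theta(n)$ | $O(\ln^2n)$ |

By the first two rows, the instability caused by one couple is not monotone in the length of its list. It peaks at $n^{2/7+o(1)}$ when $a=6/7$. By the last three rows, removing one post makes $\beta(I)$ polynomially large, and removing a second makes it polylogarithmic again. Thus the small capacity changes of [16, 20] do not imply few blocking pairs at the original capacities, even for random preferences.

## 5 Concluding remarks

The very small values of $\beta(I)$ observed in [14] do not extend to random instances in general. Our lower bound does not cover the exact setting of those experiments, where posts and residents were equal in number, lists were short and popularity was non-uniform. It shows that a theorem explaining the observations must rely on features such as these. The bound also depends on the convention, shared with [14], that a couple cannot have just one member assigned.

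Two questions remain open. The first is whether Corollary 5 is tight, since Theorem 6 does not allow linearly many couples. The second is to find the correct power of $\ln n$ in Corollary 7.

# Appendix

## A Instances with one couple

### A.1 Proof of Theorem 2

For the upper bound, assign the couple to the first pair on its list that the capacities allow, if there is one. Then find a stable matching of the single residents to the remaining posts [8]. The couple does not block, because a pair $(h,h)$ with $b_h=1$ never blocks under the definition in [15]. So every blocking pair consists of a single resident and one of the couple's hospitals.

The instance $G_k$ has two sets $H_1,H_2$ of $4k$ hospitals each, all of capacity 1. It has two sets of single residents, with $|S_1|=4k$ and $|S_2|=4k-1$. Split $S_i$ into $S_i^+$ and $S_i^-$ with $|S_i^+|=k$. The lists are as follows, where each set always appears in the same fixed order.

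$$\begin{array}{rl}
r\in S_i:& H_i,\ \ H_{3-i}\\
h\in H_i:& S_{3-i},\ \ S_i^+,\ \ \text{its applicant from the couple},\ \ S_i^-\\
\text{the couple}:& 2k\text{ disjoint pairs within }H_2,\ \ 2k\text{ disjoint pairs within }H_1
\end{array}$$

Let $M$ be any matching.

*Case (i): the couple is unassigned.* For some $i$, a hospital $h\in H_i$ is empty. Let $t$ be the number of members of $S_i$ not assigned in $H_i$. Each of them blocks with $h$.

At most $4k-1-(|S_i|-t)\le t$ hospitals of $H_i$ hold members of $S_{3-i}$, and at most $k$ hold members of $S_i^+$. All the others would accept their applicant from the couple. So the couple blocks with at least $k-t$ pairs, and $|bp(M)|\ge k$.

*Case (ii): the couple is assigned.* Then, for some $i$:

> (∗) a hospital $h\in H_i$ holds a resident outside $S_1\cup S_2$ whom it ranks below $S_i^+$, and some member of $S_1\cup S_2$ is unassigned.

Let $t$ be the number of members of $S_i$ assigned in $H_i$. At least $k-t$ members of $S_i^+$ block with $h$. We find $t$ further blocking pairs.

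If a member of $S_{3-i}$ is unassigned, he blocks with the $t$ hospitals of $H_i$ that hold members of $S_i$. Otherwise all of $S_{3-i}$ are assigned. At most $4k-t-1$ of them are in $H_i$, so at least $t$ are in $H_{3-i}$. Their hospitals all block with an unassigned member of $S_i$. Again $|bp(M)|\ge k$. ∎

### A.2 Proof of Theorem 3

We may assume that $\varepsilon<1$. We reduce from 3-colourability [9]. Let $\Gamma$ be a graph on vertices $1,\dots,\nu$ with $\nu>92$, and put $k=\nu^{\lceil3/\varepsilon\rceil}$.

**Construction.** Take $G_k$, and a second copy of $G_k$ without the couple, whose sets we mark with primes. Choose $z\in S_2^-$, and let $h^*$ be the last hospital of $H_2'$. Put $h^*$ at the top of the list of $z$, and let $h^*$ rank $z$ immediately after $S_2'^+$.

For each vertex $v$, add a single resident $r_v$ and a hospital $h_v$. For each colour $i\in\{1,2,3\}$, join them by a path of new hospitals and single residents,
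$$r_v,\ h^1_{v,i},\ r^1_{v,i},\ h^2_{v,i},\ r^2_{v,i},\ \dots,\ h^{2k}_{v,i},\ r^{2k}_{v,i},\ h_v .$$
We call all of these *path* agents, and all capacities are 1. Consecutive agents are mutually acceptable. An agent with superscript at most $k$ prefers its left neighbour to its right neighbour. An agent with superscript greater than $k$ has the opposite preference. The agents $r_v$ and $h_v$ rank their neighbours arbitrarily.

For each edge $vw$ of $\Gamma$ with $v<w$, each colour $i$ and each $j\le k$, make $r^j_{v,i}$ and $h^{k+j}_{w,i}$ mutually acceptable. Each member of such a *cross pair* ranks the other between its two path neighbours. Finally, every path resident appends $H_2'$ to his list, and the hospitals of $H_2'$ rank the path residents first.

The resulting instance $I$ has one couple, and $n_1=\nu(6k+1)+16k\le23\nu k$.

**Closed matchings.** Call a matching *closed* if every path resident is assigned to a path hospital. Each vertex has $6k+1$ residents and $6k+1$ hospitals. Downward induction on $v$ therefore shows that a closed matching contains no cross pair.

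It follows that each vertex has exactly one *active* path, on which every resident is assigned to his right neighbour. On the other two paths, $r^j_{v,i}$ is assigned to $h^j_{v,i}$. So a closed matching defines a colouring of $\Gamma$. A cross pair blocks exactly when both of its paths are active.

Of any two consecutive internal agents of a path, one regards the other as its worse neighbour, so they do not block. Hence at most $4\nu$ pairs of consecutive agents block, namely the unused pairs at the $r_v$ and $h_v$. No path resident blocks with a hospital of $H_2'$.

**If $\Gamma$ is 3-colourable then $\beta(I)\le4\nu$.** Match the path agents according to a proper colouring, and assign $z$ to $h^*$. Match $S_1$ to $H_1$, $S_1'$ to $H_1'$, and $S_2'$ to $H_2'\setminus\{h^*\}$, in each case pairing the $j$th best resident with the $j$th best hospital. In $H_2$, let the members of $S_2^+$, then the couple, then the members of $S_2^-\setminus\{z\}$ take their best available entries in turn. The couple finds a pair within $H_2$, because $S_2^+$ meets at most $k$ of its $2k$ pairs there.

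If a resident or couple outside the paths prefers some entry to their assignment, then that entry contains a hospital which prefers its own assignee. So only the pairs counted above can block.

**If $\Gamma$ is not 3-colourable then $\beta(I)\ge k$.** Let $M$ be a matching. If $z$ is not assigned to $h^*$, then $M$ restricts to a matching of $G_k$, and Theorem 2 gives $k$ blocking pairs. If $M$ is closed, then a monochromatic edge gives $k$ blocking cross pairs.

In the remaining case, $z$ is at $h^*$ and some path resident $x$ has no path hospital. The $8k$ residents of $S_1'\cup S_2'\cup\{x\}$ then have only $8k-1$ hospitals available, so one of them is unassigned. If this resident is in $S_1'\cup S_2'$, then (∗) holds in the second copy with $i=2$ and $h=h^*$. The argument of Case (ii) gives $k$ blocking pairs. If the unassigned resident is $x$, the same argument applies with $x$ in the role of an unassigned member of $S_1'$.

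Finally, $4\nu n_1^{1-\varepsilon}\le92\nu^2k^{1-\varepsilon}\le92k/\nu<k$. An $n_1^{1-\varepsilon}$-approximation algorithm would therefore decide 3-colourability. ∎

## B Proof of the lower bound for random instances

We prove Theorem 4. Implied constants depend only on $B$ and $\eta$. We assume that $\eta<1$ and that $n$ is large. We also assume that $\varphi\ge10$, since otherwise a suitable choice of $K$ makes the theorem trivial.

### B.1 A weighted count of matchings

Put $g^*=c-(d-1)/2$, so that $g^*>c/2$ and $P=s+2g^*-1$. For a matching, let $a$ be the number of unassigned single residents, $g$ the number of assigned couples, and $m=s-a+2g$ the number of occupied posts. Parity enters the proof only through the implications
$$g\ge g^*\ \Rightarrow\ a\ge1,\qquad\qquad g<g^*\ \Rightarrow\ m<P.\tag{2}$$

Let $u=\eta/(4\sqrt\ell)$. Call a couple *lucky* if, at some pair on its list, both of its scores are at most $u$. The expected number of lucky couples is at most $c\ell u^2=c\eta^2/16$. So with probability at least $1-\eta/2$ there are at most $c/4$ of them.

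Call a non-empty matching *regular* if either $g<g^*$, or the scores of the $2g$ assigned couple members at their hospitals sum to at least $gu/2$. If at most $c/4$ couples are lucky, then every non-empty matching is regular. The empty matching has at least $\ell\ge\varphi$ blocking pairs, so we may ignore it. Define
$$Z=\sum_{M\text{ regular}}n^{-|bp(M)|}.$$
We will show that, for some $\gamma\in(0,1]$,
$$\mathbb E Z\le n^{O(1)}e^{-\gamma\varphi}.\tag{3}$$
By Markov's inequality, $Z\le n\,\mathbb EZ$ with probability at least $1-1/n$. In that event every regular matching has at least $\gamma\varphi/\ln n-O(1)$ blocking pairs. So (3) implies Theorem 4.

### B.2 The contribution of one placement

Label the posts $(h,1),\dots,(h,b_h)$. A *placement* $\pi$ maps a non-empty set of residents injectively to posts, subject to two conditions:

- the occupied posts of each hospital form an initial segment;
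- each couple is either omitted or placed at two different hospitals.

Placements are defined without reference to the random choices. A placement is *realised* if all of its assignments appear on the relevant lists and, at each hospital, the occupants' scores increase with the label. Almost surely, non-empty matchings correspond bijectively to realised placements.

Fix $\pi$ and condition on the vector $x\in[0,1]^m$ of its occupants' scores, assumed to be increasing at each hospital. Let $y_h$ be the largest score at $h$ if $h$ is full, and let $y_h=1$ otherwise. Then $h$ would accept an applicant exactly when his score is below $y_h$. With $\theta=1-1/n$, put
$$Y=\sum_hy_h,\qquad Q=\sum_{h\ne h'}y_hy_{h'},\qquad p=\frac{\theta Y}{n},\qquad q=\frac{\theta Q}{n(n-1)},$$
$$\sigma=(1-p)^L,\qquad\tau=(1-q)^\ell,\qquad R=\Big(1-\frac{\max_hy_h}{Y}\Big)^{-P/2}.$$
The sum defining $Q$ is over ordered pairs.

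**Lemma 8.** *If $M$ denotes the assignment given by $\pi$, then*
$$\mathbb E\big[\mathbf 1_{\pi\text{ realised}}\;n^{-|bp(M)|}\,\big|\,x\big]\le n^{O(1)}\,\sigma^a(1-\sigma)^{s-a}\,\tau^{c-g}(1-\tau)^g\,R\,Y^{-m}.$$

*Proof.* We use the negative association of sampling without replacement [10], in the following form. Let $\xi_1,\dots,\xi_t$ be sampled uniformly without replacement from a finite multiset of reals. If $f_1,f_2,\dots$ are non-negative, non-increasing functions of pairwise disjoint sets of the $\xi_i$, then $\mathbb E\prod f_j\le\prod\mathbb Ef_j$.

Given $x$, the expectation in the lemma factorises over the single residents and the couples. Consider an entry that is preferred to the current assignment. Its scores are not among those in $x$. Averaging over them gives a factor $1-\theta y_h$ for an entry $h$, and $1-\theta y_hy_{h'}$ for an entry $(h,h')$. By negative association, an unassigned single resident contributes at most $\sigma$, and an unassigned couple contributes at most $\tau$.

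Let $F(w)=\sum_{t=0}^{L-1}(1-w)^t$. On $[0,1]$ we have $1\le F\le n$, the function $F$ is non-increasing, and $wF(w)$ is non-decreasing. Hence, for $0\le\alpha\le1$,
$$F((1-\alpha)w)\le\min\{n,(1-\alpha)^{-1}\}\,F(w)\le n^{2\alpha}F(w).$$
The last step uses $(1-\alpha)^{-1}\le4^\alpha$ for $\alpha\le1/2$.

Take a single resident placed at $h$, and let $\alpha=y_h/Y$. The hospital $h$ is at any given position of his list with probability $1/n$. The earlier entries are then sampled from the other hospitals, over which $\theta y$ has mean at least $(1-\alpha)p$. His contribution is therefore at most
$$\frac1nF((1-\alpha)p)\le n^{2\alpha}\,\frac{1-\sigma}{\theta Y}.$$

For a couple placed at $(h,h')$, let $\alpha$ be the fraction of $Q$ contributed by the terms that involve $h$ or $h'$. The pair is at any given position with probability $1/(n(n-1))$. The same argument, with $\ell$ in place of $L$, bounds the couple's contribution by $n^{2\alpha}(1-\tau)/(\theta Q)$.

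The values of $\alpha$ sum to at most $B$ over the single residents, and to at most $2B$ over the couples. Since $s+c\le P\le Bn$, we have $\theta^{-(s+c)}\le4^B$. Finally $Q\ge Y^2(1-\max_hy_h/Y)$ and $g\le P/2$, so $Q^{-g}\le RY^{-2g}$. Multiplying the contributions proves the lemma. ∎

### B.3 Summing over placements

We have $Y\le n$ and $1\le m\le P$, and a Gamma variable of shape $m$ and rate 1 exceeds 1 with probability at least $1/e$. Therefore
$$Y^{-m}\le\frac{eP}{m!}\int_{1/n}^\infty\lambda^me^{-\lambda Y}\,\frac{d\lambda}{\lambda}.\tag{4}$$

The integrand has a probabilistic meaning. Give each hospital $h$ an independent Poisson process of rate $\lambda$, with points $X_{h,1}<X_{h,2}<\cdots$. Declare post $(h,i)$ occupied, with score $X_{h,i}$, if $X_{h,i}\le1$. Write $\mathbb E_\lambda$ for expectation in this model, and put $G_h=X_{h,b_h}$. Then $y_h=\min\{G_h,1\}$. The density of the outcome in which a given set of $m$ posts is occupied, with scores $x$, is exactly $\lambda^me^{-\lambda Y}$.

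Let $\mathcal E(\pi)$ be the following event in this model: the occupied posts are those of $\pi$ and, if $g\ge g^*$, the scores at the posts of the couples sum to at least $gu/2$. For fixed $a$ and $g$, put
$$A_1=\binom sa\sigma^a(1-\sigma)^{s-a},\qquad A_2=\binom cg\tau^{c-g}(1-\tau)^g,\qquad V=\frac{\sum_\pi\mathbf 1_{\mathcal E(\pi)}}{\binom sa\binom cg\,m!},$$
where the sum is over placements with these values of $a$ and $g$. The quantities $A_1$ and $A_2$ are binomial probabilities. At most $\binom sa\binom cgm!$ of the placements occupy any given set of posts. So $A_1,A_2,V\in[0,1]$.

**Lemma 9.** *Summing over the pairs $(a,g)$ with $1\le m\le P$,*
$$\mathbb EZ\le n^{O(1)}\sum_{a,g}\int_{1/n}^\infty\big(\mathbb E_\lambda[A_1A_2V]\big)^{1/3}\,\frac{d\lambda}\lambda .$$

*Proof.* Integrate Lemma 8 over the vectors $x$ that make the matching regular, apply (4), and sum over $\pi$. This gives the stated bound with $\mathbb E_\lambda[RA_1A_2V]$ in place of the cube root. By Hölder's inequality it suffices to show that $\mathbb E_\lambda R^{3/2}=O(n)$.

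Truncation at 1 gives $y_h/\max y\ge G_h/\max G$ for every $h$. Hence $\max y/Y\le\max G/\sum G$. The ratio $G_h/\sum G$ has the Beta$(b_h,P-b_h)$ distribution. So for $P\ge20B$,
$$\mathbb E_\lambda R^{3/2}\le\sum_h\mathbb E_\lambda\Big(1-\frac{G_h}{\sum G}\Big)^{-3P/4}=\sum_h\prod_{i=1}^{b_h}\frac{P-i}{P/4-i}\le5^Bn.\qquad∎$$

### B.4 Estimating the integrals

**Lemma 10.** *The following hold in the Poisson model.*

1. *If $\Lambda\ge1$ and $\lambda\le\Lambda$, then with probability at least $1-e^{-n/40}$ we have $p\ge1/(5\Lambda)$ and $q\ge1/(20\Lambda^2)$.*
2. *If $m<P$, then $\mathbb E_\lambda V\le2^Bne^{-\lambda/2}$.*
3. *If $m=P$ and $\lambda u\ge12B^2$, then $\mathbb E_\lambda V\le e^{-\lambda cu/(16B)}$.*

*Proof.* (1) The events $y_h\ge1/\Lambda$ are independent, and each has probability at least $1/e$. By Hoeffding's inequality, at least $n/4$ of them occur, except with probability at most $e^{-n/40}$. Both bounds follow.

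(2) Here $V=0$ unless $G_h>1$ for some $h$. Apply Markov's inequality, using $\mathbb E_\lambda e^{\lambda G_h/2}=2^{b_h}$.

(3) All the placements now occupy the same posts, so $\mathbb E_\lambda V\le\max_\pi\Pr_\lambda(\mathcal E(\pi))$. By the implications in (2), $g\ge g^*>c/2$. The couples of $\pi$ use at most $2g$ hospitals. On $\mathcal E(\pi)$, the values $G_h$ of these hospitals sum to at least $gu/(2B)$. Hence
$$\Pr\nolimits_\lambda(\mathcal E(\pi))\le4^{Bg}e^{-\lambda gu/(4B)}\le e^{-\lambda gu/(8B)}\le e^{-\lambda cu/(16B)}.\qquad∎$$

We now split each integral in Lemma 9 at a point $\Lambda$, where $1\le\Lambda=O(n)$.

*Case (i): $g\ge g^*$.* Take $\Lambda=48B^2L/(\eta\varphi)$. Since $a\ge1$, we have $A_1\le s\sigma\le se^{-Lp}$. For $\lambda\le\Lambda$, Lemma 10(1) gives
$$\mathbb E_\lambda A_1\le se^{-\eta\varphi/(240B^2)}+e^{-n/40}.$$
The definition of $\varphi$ gives $\varphi^2\le\ell\le L$ and $\varphi^2\le cL/\sqrt\ell$. Consequently
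$$\Lambda\ge\varphi,\qquad\Lambda u=\frac{12B^2L}{\varphi\sqrt\ell}\ge12B^2,\qquad\frac{\Lambda cu}{16B}\ge\frac\varphi2 .$$
For $\lambda=t\Lambda$ with $t\ge1$, parts (2) and (3) of Lemma 10 therefore give $\mathbb E_\lambda V\le2^Bne^{-t\varphi/2}$.

*Case (ii): $g<g^*$.* Take $\Lambda=\varphi/10$, and let $j=c-g$, so that $j\ge d/2$. For $\lambda\le\Lambda$, Lemma 10(1) gives $q\ge5/\varphi^2$, except with probability at most $e^{-n/40}$. The definition of $\varphi$ gives $\ln(2ec/d)\le2\ell/\varphi^2$ and $\varphi^3\le d\ell$. So, outside the exceptional event,
$$A_2\le\Big(\frac{ec}{j}\,e^{-\ell q}\Big)^j\le\Big(\frac{2ec}{d}\,e^{-5\ell/\varphi^2}\Big)^j\le e^{-3j\ell/\varphi^2}\le e^{-\varphi}.$$
Also $m<P$. For $\lambda=t\Lambda$ with $t\ge1$, Lemma 10(2) gives $\mathbb E_\lambda V\le2^Bne^{-t\varphi/20}$.

Since $\varphi\le\sqrt n$, we have $e^{-n/40}\le e^{-\varphi}$. In both cases, then, there is a constant $\gamma>0$ such that
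$$\big(\mathbb E_\lambda[A_1A_2V]\big)^{1/3}\le n^{O(1)}e^{-\gamma\varphi\max\{1,\lambda/\Lambda\}}.$$
Moreover $\int_{1/n}^\Lambda d\lambda/\lambda=O(\ln n)$ and $\int_1^\infty e^{-\gamma\varphi t}\,dt/t=O(e^{-\gamma\varphi})$. There are $O(n^2)$ pairs $(a,g)$, so Lemma 9 yields (3). This proves Theorem 4. ∎

## C Proof of the upper bounds for random instances

We prove Theorem 6. The plan is to assign $g$ couples, reserve up to two posts, and let the single residents compete for the remaining *open* posts. Fix two hospitals $h_1,h_2$. There are three variants.

| Variant | $d$ | $g$ | Reserved posts | $\lambda$ |
|---|---|---|---|---|
| E | even | $c-d/2$ | one at $h_1$ | $\sqrt\ell$ |
| V | odd | $c-(d+1)/2$ | one at each of $h_1,h_2$ | $(d\ell)^{1/3}$ |
| S | odd | $c-(d-1)/2$ | none | $(L\sqrt\ell/c)^{1/2}$ |

In each variant exactly $s-1$ posts are open, and $\ell^{1/3}\le\lambda\le L^{3/4}$. Also $\lambda\le\sqrt\ell$ in variant V, and $\lambda\ge\sqrt\ell$ in variant S.

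### C.1 Constructing the matching

**Couples.** In this appendix put
$$u=\max\{1/\lambda,\ 2\sqrt{(\ln n)/\ell}\},\qquad\ell'=\lceil2u^{-2}\ln n\rceil+2c .$$
For large $n$ we have $\ell'\le\ell$. Each of the first $g$ couples in turn takes one of its first $\ell'$ pairs. The pair must avoid $h_1$, $h_2$ and the hospitals of earlier couples, and both of the couple's scores there must be at most $u$.

The avoidance condition excludes at most $2c$ pairs, independently of the couple's scores. So a given couple fails with probability at most $(1-u^2)^{\ell'-2c}\le n^{-2}$, and whp all of them succeed.

**Single residents.** Let $T=\lceil\lambda n\rceil$, and run the following process for $2T$ steps. At each step, the first single resident who holds no open post makes a *draw*. Such a resident always exists. A draw consists of a uniformly random hospital and an independent uniform number in $[0,1]$.

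If the resident has drawn that hospital before, nothing happens. Otherwise the draw is a *proposal*: the hospital is his next choice, and the number is his score there. The hospital keeps its best proposers in its open posts and rejects the rest.

A resident's list consists of the first $L$ distinct hospitals that he draws, completed afterwards by fresh draws. This generates the distribution of Section 3.

**Lemma 11.** *Let $D=\lceil800\lambda\ln n\rceil$, so that $D=o(L)$. Whp all of the following hold.*

1. *No resident makes more than $D$ draws.*
2. *Every hospital receives at least $\lambda/16$ proposals in the first $T$ steps.*
3. *At some step after step $T$, hospital $h_1$ receives a proposal with score at most $(\ln n)/\lambda$.*

*Proof.* (1) Call a draw *low* if its number is at most $1/(100\lambda)$. Whp there are at most $n/40$ low draws. Generate in advance $n$ independent uniform hospitals, to serve for the first $n$ low draws. The expected number of hospitals occurring exactly once among them is at least $n/e$. By the bounded differences inequality, whp there are at least $n/3$. Condition on such a multiset. Its order is still uniformly random.

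Consider a step before which there have been at most $n/40$ low draws, and the current resident has made fewer than $D$ draws. At least $n/3-n/40-D-2c-2\ge n/4$ hospitals have all of these properties:

- they occur once in the multiset and have not yet received their low draw;
- they have not been drawn by the current resident;
- they have an open post.

With conditional probability at least $1/(400\lambda)$, the resident makes a low draw of such a hospital. He is then accepted, and he is not displaced while the number of low draws is at most $n$. So the probability that a given resident makes more than $D$ draws, in a run with at most $n/40$ low draws, is at most $(1-1/(400\lambda))^D\le n^{-2}$. A union bound over the $s\le Bn$ residents proves (1).

(2) By Chernoff's bound, whp every hospital is drawn at least $\lambda/2$ times in the first $T$ steps. The successive draws of one resident are independent and uniform. So the probability that some resident draws some hospital nine times in his first $D$ draws is at most $sn(D/n)^9$. This is $o(1)$, because $D=O(n^{3/4}\ln n)$. Together with (1), this proves (2).

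(3) A draw of $h_1$ with number at most $(\ln n)/\lambda$ occurs after step $T$ with probability at least $1-1/n$. The probability that some resident, within his first $D$ draws, makes such a draw after an earlier draw of $h_1$ is at most $s(D/n)^2(\ln n)/\lambda=o(1)$. So whp the draw is a proposal. ∎

Assume these events. From step $T$ onwards all open posts are filled, and exactly one single resident holds no post.

In variant S, let $M$ be the assignment after step $T$. In variants E and V, stop at the first proposal described in Lemma 11(3), give the proposer the reserved post at $h_1$, and let $M$ be the result. Since $D\le L$, the assignment $M$ is a matching. All posts are filled, except for the reserved post at $h_2$ in variant V.

### C.2 Counting blocking pairs

We bound the expected number of blocking pairs, counting zero if any of the above events fails.

Let $z_h$ be the $b_h$th smallest score among the first $\lceil\lambda/16\rceil$ proposals to $h$, padded with fresh uniform numbers if necessary. Whether a draw is a proposal does not depend on its own number. Hence the $z_h$ are independent of each other and of the couples' lists and scores, and $\mathbb Ez_h\le16B/\lambda$. In $M$, every occupant of an open post of $h$ has score at most $z_h$.

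**Couples.** At most $2c$ listed pairs contain $h_1$ or $h_2$. Every other hospital $h$ is full, and its assignees have scores at most $\max\{u,z_h\}$. So each other listed pair blocks with probability $O(u^2)$. An assigned couple can block only with one of its first $\ell'$ pairs, and at most $d$ couples are unassigned. Since $cu^2=O(1)$, the expected count is
$$O(c+c\ell'u^2+d\ell u^2)=O(c\ln n+d\ell/\lambda^2).$$

**A single resident and a hospital that rejected him.** The hospital prefers all occupants of its open posts to this resident. So the pair can block only in one of three ways:

- the hospital holds a member of a couple, and the resident's score is at most $u$;
- the hospital is $h_1$, and his score is at most $(\ln n)/\lambda$;
- the variant is V and the hospital is $h_2$.

The expected numbers of such draws are $O(c\lambda u)$, $O(\ln n)$ and $O(\lambda)$ respectively.

**A single resident and a hospital to which he has not proposed.** This concerns only the unassigned resident in variant S. Condition on the couples and on the first $T$ steps. Each remaining entry of his list is uniform over at least $n/2$ hospitals and has a fresh score. At most $2c$ hospitals hold members of couples. The expected count is therefore at most $(2L/n)(2c+\sum_h\mathbb Ez_h)=O(c+L/\lambda)$.

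Now $c\lambda u\le c+2c\lambda\sqrt{(\ln n)/\ell}$. Substituting the values of $\lambda$, the expected totals are
$$\text{E: }O(c\ln n),\qquad\text{V: }O\big(c\ln n+(d\ell)^{1/3}\big),\qquad\text{S: }O\big(c\ln n+(cL)^{1/2}\ell^{-1/4}\sqrt{\ln n}\big).$$
For odd $d$, equation (1) shows that the smaller of the last two bounds is $O((\varphi+c)\ln n)$. Markov's inequality completes the proof of Theorem 6. ∎
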